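# Dimension-Free Small Sets and the Complexity Bounds Provable by Drift and Minorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when drift and minorization can prove that a high-dimensional Markov chain mixes in polynomial time. The main tool is a dimension-free form of the small set theorem. If consecutive states of a stationary chain have mutual information $I$, then the three-step kernel has a small set whose stationary mass and minorization volume are at least $e^{-O(1+I)}$. No other property of the chain is used, and the statement is false for two steps. It follows that drift and minorization, with a large set, need lose only a factor $e^{O(1+I)}$ against the true mixing times. For rapidly mixing reversible chains we obtain a necessary and sufficient condition: some bounded lag yields a polynomial bound if and only if, at some bounded lag, the chain has inverse-polynomial overlap with an independent sequence. For two-block Gibbs samplers with well-conditioned log-concave targets, the condition is logarithmic mutual information, and we give an explicit drift function. For the James–Stein sampler with $n$ groups and $q$ covariates, it is $q=O(\log n)$. For random walk Metropolis and MALA, the lag must reach the diffusive time scale, up to a logarithm.

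## 1. Introduction

The running time of a Markov chain Monte Carlo (MCMC) algorithm on a general state space is commonly bounded by combining a *drift condition* with a *minorization condition* [5, 15, 23]. For a fixed chain this approach is qualitatively complete. Every irreducible chain has small sets [10, 16], and every geometrically ergodic chain has a drift function [15]. These existence theorems give no control of the constants. They therefore say nothing about *complexity*, the growth of the running time with the dimension $p$.

The evidence on complexity is mixed. Rajaratnam and Sparks [21] found that several published bounds deteriorate very quickly with the dimension. Yang and Rosenthal [26] introduced fitted families of drift functions and large sets, and proved that a Gibbs sampler related to the James–Stein estimator [24] mixes in $O(1)$ iterations. Qin and Hobert [19] obtained stable bounds for probit regression. Yang and Rosenthal left open whether the failures come from poor drift functions or from the method itself, and expressed the hope that their approach would extend to many other chains.

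The closest earlier work on this question is by Qin and Hobert [20]. They showed that single-step bounds are limited by the product of the minorization volume and the stationary mass of the small set. They deduced that such bounds fail for a Gaussian autoregression and for the Metropolis-adjusted Langevin algorithm (MALA). They also noted that multi-step conditions can escape this limitation. Indeed, for uniformly ergodic chains, minorization over a time comparable to the mixing time characterizes the mixing time [1]. Such long lags are rarely tractable, however. To our knowledge, no general result says when a *short* lag is enough, or guarantees a small set with useful constants in high dimensions.

In this paper we provide both. The key result is that three steps always produce a small set, with constants controlled by the mutual information between consecutive states (Theorem 2.2). The chain need not be reversible, smooth or close to equilibrium. Two steps do not suffice (Theorem 2.3). We then construct a drift function and a large set to go with this small set (Theorem 2.7). Together with a lower bound that holds for all drift functions and large sets, this characterizes the rapidly mixing reversible chains for which the method gives polynomial bounds (Corollary 2.9).

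As a demonstration, we study four classes of algorithms in Section 3. In particular, we add $q$ covariates to the model of [26]. The Gibbs sampler mixes in $O(\log n)$ iterations for every $q\le n/2$, while drift and minorization with a bounded lag can prove a polynomial bound exactly when $q=O(\log n)$. Hierarchical models with a fixed number of hyperparameters have also been analyzed, by different methods, in [3].

*Notation:* The kernel $P$ acts on a standard Borel space $\mathcal X$. It is aperiodic and positive Harris recurrent, with stationary distribution $\pi$, and $(X_t)$ is the stationary chain. We write $\|\cdot\|$ for total variation distance, $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The mixing times from a distribution $\nu$ and from a typical state are
$$t_\nu(c)=\min\{k:\|\nu P^k-\pi\|\le c\},\qquad t_*(c)=\min\{k:\beta_k\le c\},$$
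where $0<c<1$ and $\beta_k=\int\|P^k(x,\cdot)-\pi\|\,\pi(dx)$. We write $t_x$ when $\nu=\delta_x$. The positive constant $C$ may change from line to line and never depends on the dimension.

## 2. Small Sets and the Reach of Drift and Minorization

The classical conditions are
$$Pf\le\lambda f+b,\tag{1}$$
$$P(x,\cdot)\ge\epsilon Q(\cdot),\qquad x\in R,\tag{2}$$
where $f\ge0$, $0<\lambda<1$, and $Q$ is a probability measure. Suppose $R=\{f\le d\}$ with $d>2b/(1-\lambda)$. Then [23, Theorem 12] gives, for $0<r<1$,
$$\|P^k(x,\cdot)-\pi\|\le(1-\epsilon)^{rk}+\alpha^{-k}(\alpha\Lambda)^{rk}\Big[1+f(x)+\frac b{1-\lambda}\Big],\tag{3}$$
where $\alpha=(1+d)/(1+2b+\lambda d)$ and $\Lambda=1+2(\lambda d+b)$. In [26], condition (1) is required only on a large set $R_0$, and the probabilities of visiting $R_0^c$ are added to the bound. An argument has *lag* $m$ if it is applied to $P^m$.

### 2.1. Intuition

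A minorization condition says that the joint law of two states dominates a multiple of a product measure. Its strength should therefore be related to how dependent the two states are. We allow the slightly more general form $P^m\ge s\otimes Q$, which means that $P^m(x,\cdot)\ge s(x)Q(\cdot)$ for all $x$, with $s:\mathcal X\to[0,1]$ measurable. Condition (2) is the case $s=\epsilon1_R$.

**Definition 2.1.** The *regeneration rate*, the *overlap* and the *mutual information* at lag $m$ are
$$\kappa_m=\sup\{\pi(s):P^m\ge s\otimes Q\text{ for some }Q\},\qquad\omega_m=1-\beta_m,$$
$$I_m=\int\mathrm{KL}(P^m(x,\cdot)\,\|\,\pi)\,\pi(dx).$$

The overlap is the mass shared by the law of $(X_0,X_m)$ and $\pi\otimes\pi$. Hence, for every measurable $E\subset\mathcal X^2$,
$$\omega_m\le(\pi\otimes\pi)(E)+\mathbb P((X_0,X_m)\notin E).\tag{4}$$

One comparison is immediate. If $P^m\ge s\otimes Q$, then $\pi\ge\pi(s)Q$. So $P^m(x,\cdot)$ and $\pi$ both dominate $s(x)\pi(s)Q$, and integrating over $x$ gives
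$$\kappa_m^2\le\omega_m.\tag{5}$$

The difficulty is the opposite direction. Overlap and mutual information are averages, whereas a minorization must hold at every pair of points in a product set. Random walk on a dense random graph has bounded mutual information, yet the graph has no large complete bipartite subgraph. Taking more steps fills in the missing edges. We need to know how many steps this requires, uniformly over all chains.

### 2.2. Dimension-Free Small Sets

**Theorem 2.2.** *Let $m\ge1$.*

*(a) If $I_m<\infty$, then $P^{3m}$ satisfies (2) with*
$$\pi(R)\ge e^{-4I_m-5},\qquad\epsilon\ge e^{-8I_m-12}.$$

*(b) If $P$ is reversible and $\omega_m>0$, then $P^{3m}$ satisfies (2) with*
$$\pi(R)\ge\omega_m^3/8,\qquad\epsilon\ge\omega_m^9/64.$$

*Thus $\kappa_{3m}\ge e^{-12I_m-17}$ for every chain, and $\kappa_{3m}\ge\omega_m^{12}/512$ for every reversible chain.*

*Proof.* See Appendix A. ∎

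The proof adapts dependent random choice, the technique behind the lemma on paths of length three in the Balog–Szemerédi–Gowers theorem [8, 9]. Part (b) allows singular kernels, such as Metropolis kernels on $\mathbb R^p$, for which $I_m=\infty$.

Kendall and Montana [11] proved that a chain with a transition density always has small sets of order two, but may have none of order one. Their positive result has no dimension-free version, even for chains that have already mixed after two steps.

**Theorem 2.3.** *On the unit sphere in $\mathbb R^p$, let $P(x,\cdot)$ be uniform on the cap of measure $1/4$ centered at $x$. This chain is reversible, $I_1=\log4$, and $\sup_x\|P^2(x,\cdot)-\pi\|\to0$ as $p\to\infty$. However, for all large $p$,*
$$\kappa_1\le\kappa_2\le64\,e^{-\sqrt p/C}.$$

*Proof.* See Appendix B. ∎

### 2.3. The Best Possible Quantitative Bound

There are many drift-and-minorization theorems. To treat them together, we consider all the chains that their hypotheses cannot distinguish from a given one.

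**Definition 2.4.** Suppose $P^m\ge s\otimes Q$ with $\pi(s)>0$. A *lift* is a kernel $\tilde P$ on a product space $\mathcal X\times\mathcal Z$, with a stationary distribution $\tilde\pi$, such that for all $(x,z)$:

- the first marginal of $\tilde P((x,z),\cdot)$ is $P^m(x,\cdot)$;
- $\tilde P((x,z),\cdot)\ge s(x)\tilde Q(\cdot)$, for a fixed probability measure $\tilde Q$ with first marginal $Q$.

Let $B_m(\nu,c)$ be the least value of $mk$ for which some pair $(s,Q)$ has the following property: every lift, started from any law with first marginal $\nu$, is within $c$ of $\tilde\pi$ after $k$ steps. If there is no such value, $B_m(\nu,c)=\infty$.

A lift inherits every drift condition of $P^m$, whether geometric or subgeometric, univariate or bivariate. It also has the same probabilities of leaving any large set. A theorem that uses only such information and the minorization applies equally to every lift. It therefore cannot give a mixing time bound below $B_m(\nu,c)$.

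**Proposition 2.5.** *For every $\nu$ and $m$,*
$$B_m(\nu,c)\ge\max\Big\{t_\nu(c),\ m\Big(\frac{1-c}{\kappa_m}-1\Big)\Big\}.$$

*Proof.* See Appendix C. ∎

This is an analogue, for mixing times and large sets, of [20, Theorem 9]. That theorem also covers rate bounds which use reversibility in addition to the drift and minorization constants.

For the converse, we use a bound that combines the bivariate drift of [23] with the large sets of [26]. Write $\bar P=P\otimes P$ and $\bar s(x,y)=s(x)s(y)$.

**Proposition 2.6.** *Suppose $P\ge s\otimes Q$. Suppose also that $f:\mathcal X^2\to[0,\infty)$, $R_0\subset\mathcal X^2$ and $b\ge0$ satisfy*
$$\bar Pf\le f-1_{R_0}+b\bar s.\tag{6}$$
*Then*
$$\|\nu P^k-\pi\|\le\frac{(\nu\otimes\pi)(f)+b}{k}+\frac1k\sum_{t=0}^{k-1}(\nu P^t\otimes\pi)(R_0^c).\tag{7}$$
*The same bound holds for every lift.*

*Proof.* See Appendix C. ∎

The next theorem shows that these hypotheses can always be met, at a cost controlled by the mutual information. It does not assume geometric ergodicity.

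**Theorem 2.7.** *There is a universal constant $C$ with the following property. If $I_m<\infty$, then $P^{3m}$ has a small set, a bounded drift function and a large set for which the right side of (7) is at most $c$, for some $k$ with*
$$B_{3m}(\nu,c)\le3mk\le\frac C{c^2}\Big[t_\nu(c/8)+e^{24I_m}\big(m+t_*(c/5000)\big)\Big].\tag{8}$$
*If instead $P$ is reversible and $\omega_m>0$, the same holds with*
$$B_{3m}(\nu,c)\le3mk\le\frac C{c^2}\Big[t_\nu(c/8)+\omega_m^{-24}\big(m+t_*(c\,\omega_m^6/288)\big)\Big].\tag{9}$$

*Proof.* See Appendix D. ∎

When there is a spectral gap, an ordinary geometric drift condition is enough. Let $P$ be reversible with nonnegative spectrum. By [25, Corollary 1], condition (2) together with
$$PV\le(1-\eta)V+b1_R,\qquad V\ge1,\tag{10}$$
implies that the spectral gap is at least $\eta/(1+2b/\epsilon)$.

**Theorem 2.8.** *Suppose such a chain has spectral gap $\gamma>0$ and satisfies (2) with $\pi(R)>0$. Then (10) holds, with $V$ finite on an absorbing set of full measure, for constants satisfying*
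$$\frac{\eta}{1+2b/\epsilon}\ge\frac{\gamma\,\epsilon\,\pi(R)}{68}.$$
*In particular, drift and minorization certify the spectral gap of $P^{3m}$ to within a factor $e^{12I_m+22}$.*

*Proof.* See Appendix E. ∎

### 2.4. Complexity Bound

Now let the chain, the initial distribution and the lag depend on $p$. Call the family *rapidly mixing* if $t_\nu(c)$ and $t_*(p^{-j})$ are bounded by polynomials in $p$, for each fixed $c$ and $j$. The following result is immediate from (5), Proposition 2.5 and Theorem 2.7.

**Corollary 2.9.** *Fix $0<c<1$.*

*(a) If $m$ and $I_m$ are bounded, then*
$$t_\nu(c)\le B_{3m}(\nu,c)=O\big(1+t_\nu(c/8)+t_*(c/5000)\big).$$

*(b) If the family is rapidly mixing, $m$ is polynomially bounded and $I_m=O(\log p)$, then $B_{3m}(\nu,c)$ is polynomially bounded.*

*(c) If the family is reversible and rapidly mixing, and $m$ is polynomially bounded, then*
$$B_m(\nu,c)\le p^{O(1)}\ \Longrightarrow\ \omega_m\ge p^{-O(1)}\ \Longrightarrow\ B_{3m}(\nu,c)\le p^{O(1)}.$$
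*Hence drift and minorization with a bounded lag can prove polynomial mixing if and only if $\omega_m\ge p^{-O(1)}$ for some bounded $m$.*

### 2.5. Discussions

- *Drift functions or the method:* Corollary 2.9(c) separates the two explanations of failure considered in [26]. If the overlap is superpolynomially small, no drift function or large set gives a polynomial bound at that lag. Otherwise a successful choice exists at three times the lag.
- *Checking the criterion:* No small set has to be found. One test event in (4) can prove failure, and one bound on an expected log-density ratio guarantees a good small set.
- *Scope:* The drift functions in Theorems 2.7 and 2.8 are built from regeneration times and are usually not available in closed form. Section 3.2 gives a more concrete choice. We have not optimized the exponents. For general nonreversible chains, our necessary condition (overlap) and sufficient condition (mutual information) differ.
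- *Other methods:* The lower bounds do not apply to arguments that couple only nearby pairs of states, such as Wasserstein and conductance methods. They identify problems where such arguments are needed.

## 3. Convergence Bounds for Gibbs and Metropolis Samplers

For a two-block Gibbs sampler, we take $P$ to be the marginal chain of one block. This chain is reversible with nonnegative spectrum. A mixing time bound for it transfers to the full sampler at the cost of one iteration.

### 3.1. A Gaussian Toy Example

For Gaussian chains the regeneration rate can be computed at every lag.

**Proposition 3.1.** *Let $P$ be a Gaussian autoregression on $\mathbb R^p$. Suppose $(X_0,X_m)$ is nondegenerate, with canonical correlations $r_1,\dots,r_p$. Then*
$$\kappa_m=\prod_{i=1}^p\Big(\frac{1-r_i}{1+r_i}\Big)^{1/2}.$$

*Proof.* See Appendix F. ∎

In the Gaussian Gibbs sampler of [26, Section 3.1], every $r_i$ equals $4^{-m}$. So $\kappa_m$ is at least inverse polynomial exactly when $m\ge\log_4(p/\log p)-O(1)$. The logarithmic lag used there is therefore unavoidable. Also, $I_1$ and $\log(1/\kappa_3)$ are both proportional to $p$, so the exponential dependence in Theorem 2.2(a) is necessary.

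### 3.2. Gibbs Samplers with Log-Concave Targets

Let the joint density of the two blocks be proportional to $e^{-U(x,y)}$, where $U\in C^2(\mathbb R^p)$ and
$$\mathrm{Id}\preceq\nabla^2U\preceq L\,\mathrm{Id}.\tag{11}$$
Let $P$ be the $x$-chain and $\pi$ the $x$-marginal. Here logarithmic mutual information is necessary as well as sufficient, and the original bound (3) can be used.

**Theorem 3.2.** *For each $m$ there are constants $\ell$ and $C$, depending only on $m$ and $L$, such that the following hold.*

*(a) The function $f(x)=W_2(P^m(x,\cdot),\pi)^2$ satisfies*
$$P^\ell f\le\tfrac12f+4I_m.$$
*Every set $\{f\le d\}$ is small for $P^\ell$, with $\epsilon=\exp\{-L^2(d/2+I_m)\}$. Applying (3) to $P^\ell$ gives*
$$t_x(c)\le e^{C(1+I_m)}\log\frac{2+f(x)}c.$$

*(b) Conversely, $\kappa_m\le2e^{-I_{m+1}/C}$.*

*Proof.* See Appendix G. ∎

Suppose $L$ is bounded and the initial state lies within polynomial distance of the mean of $\pi$. Then a bounded lag gives a polynomial bound if and only if $I_m=O(\log p)$ for some fixed $m$.

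The proof also shows that $\pi(f)\le2I_m$. So $f/a_p$ is a fitted family in the sense of [26] whenever $I_m=o(a_p)$. Finally, it shows that the true mixing time from a typical state is $O(\log(2+I_m))$. The chain's cost is thus at most logarithmic in the information, while the method's cost is exponential.

### 3.3. Hierarchical Models and the James–Stein Estimator

Consider a model $\psi\to\theta\to Y$ with a proper prior, and the Gibbs sampler with blocks $\psi$ and $\theta$. By data processing, $I_1$ is at most the posterior mutual information between the blocks. Averaging over data from the model, the chain rule gives
$$\mathbb E[I_1]\le I(\psi;\theta\mid Y)=I(\psi;\theta)-I(\psi;Y),$$
provided $I(\psi;\theta)<\infty$. The cost of minorization is therefore controlled by the information about $\psi$ that is missing from the data.

For example, let $\theta_1,\dots,\theta_n$ be i.i.d. from $g_\psi$, where $\psi$ lies in a fixed bounded subset of $\mathbb R^q$ and $\mathrm{KL}(g_\psi\|g_{\psi'})\le C|\psi-\psi'|^2$. Comparing $g_\psi^{\otimes n}$ with the uniform mixture over an $n^{-1/2}$-net, as in [27], gives $I(\psi;\theta)\le\frac q2\log n+O(1)$. So $I_1=O_P(\log n)$, *whatever the likelihood*.

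We now let the number of hyperparameters grow. Consider
$$Y\mid\theta\sim\mathcal N(\theta,V\,\mathrm{Id}_n),\qquad\theta\mid\mu,A\sim\mathcal N(D\mu,A\,\mathrm{Id}_n),\qquad A\sim\mathrm{IG}(a_0,b_0).$$
Here $V$ is known, $\mu\in\mathbb R^q$ has a flat prior, and the design matrix $D$ has rank $q$, with $1\le q\le n/2$. The model of [24, 26] is the case where $D$ is a column of ones. Let $\hat\mu$ be the least squares estimate and $\Delta=|Y-D\hat\mu|^2$. As in [26], assume that
$$\hat A:=\frac{\Delta}{n-q}-V\in[\delta,M]\tag{12}$$
for fixed $0<\delta<M$. Let $P$ be the chain on $\psi=(\mu,A)$, started at $x=(\hat\mu,\hat A)$.

**Theorem 3.3.** *Fix $m$ and $c$. Under (12), for all large $n$:*

*(a) $t_x(c)+t_*(c)\le C\log n$;*

*(b) $I_1\le Cq$, and hence $B_3(\delta_x,c)\le e^{Cq}\log n$;*

*(c) $\omega_m\le Ce^{-q/C}$, and hence $B_m(\delta_x,c)\ge C^{-1}e^{q/C}-m$.*

*The constants depend only on $m,c,a_0,b_0,V,\delta,M$. In particular, a bounded lag gives a bound polynomial in $n$ if and only if $q=O(\log n)$.*

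*Proof.* See Appendix H. ∎

### 3.4. Random Walk Metropolis and MALA

**Theorem 3.4.** *Let $\pi\propto e^{-U}$ on $\mathbb R^p$, with $U$ satisfying (11). Let $P$ be the Metropolis–Hastings kernel with proposal $x+\sigma Z$ or $x-\frac{\sigma^2}2\nabla U(x)+\sigma Z$, where $Z$ is standard Gaussian and $0<\sigma\le1$. Then, for all $m$,*
$$\kappa_m^2\le\omega_m\le(2m+1)e^{-p/2}+4\exp\Big(-\frac1{32e^2L(2+L)^2\,m\sigma^2}\Big).$$

*Proof.* See Appendix I. ∎

Take $L$ bounded and the usual scalings, $\sigma^2\asymp p^{-1}$ for the random walk and $\sigma^2\asymp p^{-1/3}$ for MALA. A polynomial bound then requires a lag of order at least $p/\log p$ and $p^{1/3}/\log p$, respectively. Up to the logarithm, these are the full convergence times given by diffusion limits for product targets [22].

## Appendix A: Proof of Theorem 2.2

We prove a slightly stronger statement, which is also needed in Appendix D. In this appendix, all integrals are with respect to $\pi$ in each variable.

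**Lemma A.1.** *Let $h:\mathcal X^2\to[0,L]$ be measurable, with $P(x,dy)\ge h(x,y)\pi(dy)$ for every $x$. Suppose that*
$$\int h(x,y)h(y,z)h(z,w)\ge a>0.$$
*Let $G\subset\mathcal X$ satisfy $\pi(G^c)\le a/8$. Then $P^3$ satisfies (2) with*
$$\pi(R)\ge\frac a{8L},\qquad\epsilon=\frac{a^3}{64L^2},\qquad Q\le\frac4aP^2(y,\cdot)\ \text{ for some }y\in G.$$

*Proof.* Put $h_2(x,z)=\int h(x,y)h(y,z)\pi(dy)$ and $h_3(x,w)=\int h_2(x,z)h(z,w)\pi(dz)$. Then $P^j(x,dw)\ge h_j(x,w)\pi(dw)$ for $j=2,3$ and every $x$. Let $\eta=a^2/(16L)$, and define
$$g(y)=\int h_2(y,w)\pi(dw),\qquad e(x,y)=\int h(y,z)1\{h_2(x,z)<\eta\}\,\pi(dz).$$
Since $h\le L$, for all $x,y,w$ we have
$$h_3(x,w)\ge\frac\eta L\int1\{h_2(x,z)\ge\eta\}\,h(y,z)h(z,w)\,\pi(dz)\ge\frac\eta L\big[h_2(y,w)-Le(x,y)\big].\tag{13}$$

It remains to choose $y$. Let $H(dx,dy)=h(x,y)\pi(dx)\pi(dy)$. By stationarity, both marginals of $H$ are at most $\pi$. We make three observations.

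- Since $g\le1$ and $H(g)\ge a$, we have $H\{g(y)\ge a/2\}\ge a/2$.
- Since $H(e)=\iint h_21\{h_2<\eta\}\le\eta$, we have $H\{e>a/(4L)\}\le a/4$.
- We have $H\{y\notin G\}\le a/8$.

So the pairs with $y\in G$, $g(y)\ge a/2$ and $e(x,y)\le a/(4L)$ have $H$-mass at least $a/8$. By Fubini's theorem, there is a $y\in G$ with $g(y)\ge a/2$ for which $R=\{x:e(x,y)\le a/(4L)\}$ satisfies
$$L\pi(R)\ge\int_Rh(x,y)\,\pi(dx)\ge a/8.$$

For $x\in R$, inequality (13) gives $h_3(x,w)\ge(\eta/L)(h_2(y,w)-a/4)_+$. The function $(h_2(y,\cdot)-a/4)_+$ has integral at least $g(y)-a/4\ge a/4$. Normalizing it gives the density of $Q$, and we may take $\epsilon=\eta a/(4L)$. ∎

To prove the theorem, replace $P$ by $P^m$ and take $G=\mathcal X$. Let $\varphi(x,\cdot)$ be a jointly measurable density of the absolutely continuous part of $P(x,\cdot)$ with respect to $\pi$.

(a) Since $I_1<\infty$, the pair $(X_0,X_1)$ has density $\varphi$, and $\mathbb E\log\varphi(X_0,X_1)=I_1$. The inequality $-u\log u\le1/e$ gives $\mathbb E(\log\varphi(X_0,X_1))_+\le I_1+1/e$. Let $\log L=4(I_1+1/e)$ and $h=\varphi1\{\varphi\le L\}$.

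By Markov's inequality, each transition has $\varphi>L$ with probability at most $1/4$. The integral in Lemma A.1 is the probability that this happens in none of three consecutive transitions. So we may take $a=1/4$. This gives $\pi(R)\ge1/(32L)$ and $\epsilon=1/(4096L^2)$, which imply the claim.

(b) Let $h(x,y)=\min\{\varphi(x,y),\varphi(y,x),1\}$. By reversibility, $\varphi$ is symmetric almost everywhere, so $\iint h=\omega_1$. Put $u(y)=\int h(y,z)\pi(dz)$. Hölder's inequality, with $0/0=0$, gives the Blakley–Roy inequality [6]:
$$\omega_1^3\le\iint u(y)h(y,z)u(z)\cdot\iint\frac{h(y,z)}{u(y)}\cdot\iint\frac{h(y,z)}{u(z)}\le\int h(x,y)h(y,z)h(z,w).$$
Apply Lemma A.1 with $L=1$ and $a=\omega_1^3$. ∎

## Appendix B: Proof of Theorem 2.3

Write the cap as $S_x=\{y:\langle x,y\rangle\ge t\}$. Then $\sqrt p\,t$ converges to the upper quartile of $\mathcal N(0,1)$. The one-step density $4\cdot1\{\langle x,y\rangle\ge t\}$ is symmetric, and $I_1=\log4$. The two-step density is the bounded continuous function $\varphi_2(x,z)=16\pi(S_x\cap S_z)$.

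For uniform $z$, we have $\langle x,z\rangle\to0$ in probability. Along any sequence with $\langle x,z\rangle\to0$, the pair $\sqrt p(\langle x,y\rangle,\langle z,y\rangle)$, with $y$ uniform, converges to a standard Gaussian vector. So $\varphi_2(x,z)\to1$ in probability, and $\|P^2(x,\cdot)-\pi\|\to0$. By symmetry, this distance does not depend on $x$.

Composing a minorization with $P$ shows that $\kappa_1\le\kappa_2$. Suppose $P^2\ge s\otimes Q$ with $\kappa=\pi(s)>0$, and put $\ell=\log(64/\kappa)$. Since $s\le1$ and $dQ/d\pi\le1/\kappa$, the sets
$$E=\{s\ge\kappa/2\},\qquad F=\{dQ/d\pi\ge1/2\}$$
both have measure at least $\kappa/2$. Let $F'$ be the support of $\pi$ restricted to $F$. By continuity, $\varphi_2\ge\kappa/4$ everywhere on $E\times F'$.

By concentration on the sphere [12], of two sets at distance $r$, one has measure at most $2e^{-pr^2/C}$. Applying this to $E$ and $-F'$ gives $x\in E$ and $z\in F'$ with $|x+z|^2\le C\ell/p$. Every $y\in S_x\cap S_z$ satisfies $\langle x+z,y\rangle\ge2t$. For a unit vector $v$ and $u\ge0$, the standard cap bound is $\pi\{\langle v,y\rangle\ge u\}\le e^{-pu^2/2}$. Hence
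$$\frac\kappa4\le16\exp\Big(-\frac{2pt^2}{|x+z|^2}\Big)\le16e^{-p/(C\ell)}.$$
This says that $\ell^2\ge p/C$. ∎

## Appendix C: Proofs of Propositions 2.5 and 2.6

Suppose $P\ge s\otimes Q$ with $\kappa=\pi(s)>0$, and let $K=P-s\otimes Q$. From $\pi=\pi K+\kappa Q$ we get
$$\pi=\kappa\sum_{j<N}QK^j+\pi K^N.\tag{14}$$

The measures $\pi K^N$ decrease to a measure $\zeta$ with $\zeta K=\zeta$. Comparing masses gives $\zeta(s)=0$, so $\zeta P=\zeta$. Thus $\zeta$ is a multiple of $\pi$, and $\kappa>0$ forces $\zeta=0$. Moreover, $K^{t+N}1\le P^tK^N1\to\pi K^N1$ as $t\to\infty$. Therefore $K^N1\to0$ everywhere.

*Proof of Proposition 2.5.* The kernel $P^m$ is a lift of itself, which gives the first bound. For the second, replace $P$ by $P^m$ and record the time since the last regeneration:
$$\tilde P((x,z),dy\times\{0\})=s(x)Q(dy),\qquad\tilde P((x,z),dy\times\{z+1\})=K(x,dy).$$
This is a lift. By (14), it has the stationary distribution $\tilde\pi(dx\times\{j\})=\kappa QK^j(dx)$.

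Start it from $\nu\otimes\delta_0$. After $k$ steps, the second coordinate is at most $k$. This event has stationary probability at most $(k+1)\kappa$. A distance of at most $c$ therefore requires $(k+1)\kappa\ge1-c$. ∎

*Proof of Proposition 2.6.* We may assume $(\nu\otimes\pi)(f)<\infty$. Let $\bar Q=Q\otimes Q$, $\bar K=\bar P-\bar s\otimes\bar Q$ and $\zeta_t=(\nu\otimes\pi)\bar K^t$. Decomposing at the first regeneration gives
$$\nu P^k\otimes\pi=\zeta_k+\sum_{t<k}\zeta_t(\bar s)\,\bar Q\bar P^{k-1-t}.$$
The sum has equal marginals, so $\|\nu P^k-\pi\|\le\zeta_k(1)$. Taking total masses shows that $\sum_{t<k}\zeta_t(\bar s)\le1$.

By (6), $\zeta_{t+1}(f)\le\zeta_t(f)-\zeta_t(R_0)+b\zeta_t(\bar s)$. Summing over $t$, and using that $\zeta_t(1)$ decreases, gives
$$k\zeta_k(1)\le\sum_{t<k}\zeta_t(1)\le\zeta_0(f)+b+\sum_{t<k}\zeta_t(R_0^c).$$
Since $\zeta_t\le\nu P^t\otimes\pi$, this proves (7).

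For a lift, regard $f$, $\bar s$ and $1_{R_0}$ as functions of the first coordinates. The first marginal of $\tilde\pi$ is $\pi$, so the same proof gives the same right side. ∎

## Appendix D: Proof of Theorem 2.7

Take $h,a,L$ for the kernel $P^m$ as in Appendix A, so that $a=1/4$ for (8) and $a=\omega_m^3$ for (9). Put
$$\delta=c/8,\qquad\tau=t_*(\delta a^2/36),\qquad d(y)=\|P^\tau(y,\cdot)-\pi\|.$$

**The small set.** Apply Lemma A.1 with $G=\{d\le8\beta_\tau/a\}$, which is allowed by Markov's inequality. We obtain $S:=P^{3m}\ge s\otimes Q$, where $s=\epsilon1_R$ and $\kappa:=\pi(s)\ge a^4/(512L^3)$. Also, $Q\le(4/a)P^{2m}(y,\cdot)$ for some $y\in G$. Since $0\le d\le1$,
$$\|QP^{2\tau}-\pi\|\le QP^\tau(d)\le\frac4aP^{\tau+2m}d(y)\le\frac4a\big(\beta_\tau+d(y)\big)\le\frac{36\beta_\tau}{a^2}\le\delta.$$
Thus $\|QS^j-\pi\|\le\delta$ for $j=\lceil2\tau/(3m)\rceil$.

**The drift function.** Use bars for products as before, with $\bar K=\bar S-\bar s\otimes\bar Q$. Define
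$$N=\Big\lceil\frac{j+1}{\delta\kappa^2}\Big\rceil,\qquad u=\bar K^N1,\qquad f=2\sum_{t<N}\bar K^t1,\qquad R_0=\{u\le1/2\}.$$
Then $\bar Sf=f-2+2u+\bar Q(f)\bar s$. So (6) holds for $S$, with $f\le2N$ and $b=2N$.

**The size of the large set.** The identity (14) for $\bar S$ gives $\bar Q\bar K^N1\le1/(\kappa^2N)$. Also, $\bar Q\bar S^{i+1}\le\bar Q\bar S^i\bar K+\bar Q$, so induction gives $\bar Q\bar S^j\le\sum_{i=0}^j\bar Q\bar K^i$. Therefore
$$\bar\pi(u)\le2\delta+\bar Q\bar S^j(u)\le2\delta+\frac{j+1}{\kappa^2N}\le3\delta.$$
Markov's inequality yields $\bar\pi(R_0^c)\le6\delta$.

**Conclusion.** Let $j'=\lceil t_\nu(\delta)/(3m)\rceil$. For $t\ge j'$, we have $(\nu S^t\otimes\pi)(R_0^c)\le7\delta$. So the right side of (7) is at most $(4N+j')/k+7\delta$. This is at most $c$ for $k=\lceil(4N+j')/\delta\rceil$, and then
$$3mk\le Cc^{-2}\big[t_\nu(\delta)+\kappa^{-2}(m+\tau)\big].$$
Substituting the two choices of $(a,L)$ proves (8) and (9). ∎

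## Appendix E: Proof of Theorem 2.8

Let $s=\epsilon1_R$, $\kappa=\pi(s)$, $K=P-s\otimes Q$ and $\eta=\gamma\kappa/64$. We first show that the norm of $K$ on $L^2(\pi)$ is at most $1-2\eta$.

Since $K$ is a nonnegative kernel, it suffices to bound $\langle h,Kg\rangle$ for nonnegative unit vectors $g,h$. Let $v=\mathrm{Var}_\pi(g)+\mathrm{Var}_\pi(h)$. Then
$$\langle h,Pg\rangle\le\pi(g)\pi(h)+(1-\gamma)v/2\le1-\gamma v/2.$$
If $v\ge\kappa/16$, this is at most $1-2\eta$.

Otherwise, $\pi(g)$ and $\pi(h)$ are at least $3/4$. We have $\|dQ/d\pi\|_2\le\kappa^{-1/2}$ and $\|s\|_2\le\kappa^{1/2}$. By the Cauchy–Schwarz inequality, $Q(g)\ge1/2$ and $\langle h,s\rangle\ge\kappa/2$. Hence $\langle h,Kg\rangle\le1-\kappa/4\le1-2\eta$.

Now define
$$V=\sum_{k\ge0}(1-\eta)^{-k}K^ks.$$
By Appendix C, $\sum_kK^ks=1$, so $V\ge1$. Let $T$ have the law $\mathbb P(T=k)=\pi K^ks$. Then $\mathbb P(T\ge k)=\pi K^k1\le(1-2\eta)^k$. Comparison with a geometric variable gives $\pi(V)=\mathbb E(1-\eta)^{-T}\le2$.

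Since $KV=(1-\eta)(V-s)$, condition (10) holds with equality, where $b=\epsilon(Q(V)-1+\eta)$. This constant is finite because $Q\le\pi/\kappa$, so $\{V<\infty\}$ is absorbing. Integrating the equality against $\pi$ gives $b/\epsilon=\eta\pi(V)/\kappa\le2\eta/\kappa$. Thus
$$\frac{1+2b/\epsilon}\eta\le\frac{64}{\gamma\kappa}+\frac4\kappa\le\frac{68}{\gamma\kappa}.$$
The last assertion follows by applying this to $P^{3m}$ and using Theorem 2.2(a). ∎

## Appendix F: Proof of Proposition 3.1

After separate affine changes of variables, $(X_0,X_m)$ has the density
$$j(x,y)=J\exp\Big\{-\sum_i\Big[\frac{(x_i-y_i)^2}{4(1-r_i)}+\frac{(x_i+y_i)^2}{4(1+r_i)}\Big]\Big\},\qquad J=\prod_i\frac1{2\pi\sqrt{1-r_i^2}}.$$
Let $H(z)=\sqrt J\exp\{-\sum_iz_i^2/(2(1-r_i))\}$. Then $(\int H)^2$ is the claimed value, and
$$H(x)H(y)\le j(x,y)\le H\big((x-y)/2\big)^2.$$
The first inequality is a minorization of the claimed mass.

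Conversely, any minorization gives $F(x)G(y)\le j(x,y)$ for every $x$ and almost every $y$, with $\pi(s)=\int F\int G$. Replace $G$ by $\inf_{x:F(x)>0}j(x,\cdot)/F(x)$. An infimum of continuous functions on $\mathbb R^p$ equals the infimum of a countable subfamily. So the new $G$ is measurable and dominates the old one almost everywhere, and the inequality now holds everywhere.

The Prékopa–Leindler inequality, applied to $F$, $G(-\,\cdot)$ and $H$, gives $\int F\int G\le(\int H)^2$. This last step is Maurey's argument for the Gaussian property $(\tau)$ [14]. ∎

## Appendix G: Proof of Theorem 3.2

Under (11), all marginal and conditional distributions are $1$-strongly log-concave. Any such distribution $\rho$ satisfies the following inequalities [4]:
$$W_2(\zeta,\rho)^2\le2\,\mathrm{KL}(\zeta\|\rho)\le\int\Big|\nabla\log\frac{d\zeta}{d\rho}\Big|^2d\zeta.\tag{15}$$
Also, under $\rho$, every $1$-Lipschitz function has variance at most $1$, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

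Let $G$ be either of the two conditional kernels. Since $\nabla U$ is $L$-Lipschitz, (15) gives $\mathrm{KL}(G(x,\cdot)\|G(x',\cdot))\le L^2|x-x'|^2/2$, and then $W_2(G(x,\cdot),G(x',\cdot))\le L|x-x'|$. By convexity,
$$\mathrm{KL}(\zeta G\|\zeta'G)\le\tfrac{L^2}2W_2(\zeta,\zeta')^2,\qquad W_2(\zeta G,\zeta'G)\le LW_2(\zeta,\zeta').\tag{16}$$
Hence $w=\sqrt f$ is $L^{2m}$-Lipschitz. Moreover, (15), (16) and data processing give
$$\pi(f)\le2I_m,\qquad\max\{\mathrm{KL}(P^{m+1}(x,\cdot)\|\pi),\ \mathrm{KL}(\pi\|P^{m+1}(x,\cdot))\}\le\tfrac{L^2}2f(x).\tag{17}$$

**Entropy contraction.** A sharper result is proved in [2]. We include a short argument in the style of [17]. Let $G$ be the kernel from $x$ to $y$, and suppose first that $d\zeta/d\pi$ is bounded. Write $\zeta^y$ and $\pi^y$ for the conditional laws of $x$ given $y$ under $\zeta(dx)G(x,dy)$ and $\pi(dx)G(x,dy)$. Differentiation gives
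$$\nabla\log\frac{d(\zeta G)}{d(\pi G)}(y)=\int\nabla_yU(x,y)\,(\pi^y-\zeta^y)(dx).$$
The squared norm of this vector is at most $L^2W_2(\zeta^y,\pi^y)^2\le2L^2\,\mathrm{KL}(\zeta^y\|\pi^y)$. By (15) and the chain rule,
$$\mathrm{KL}(\zeta G\|\pi G)\le L^2\big[\mathrm{KL}(\zeta\|\pi)-\mathrm{KL}(\zeta G\|\pi G)\big].$$
Therefore
$$\mathrm{KL}(\zeta P\|\pi)\le\vartheta\,\mathrm{KL}(\zeta\|\pi),\qquad\vartheta=\frac{L^2}{1+L^2}.\tag{18}$$
Truncation and lower semicontinuity extend (18) to every $\zeta$.

**Drift.** For $\ell>m$, inequalities (15), (17) and (18) give $W_2(P^\ell(x,\cdot),\pi)^2\le L^2\vartheta^{\ell-m-1}f(x)$. Since $w$ is Lipschitz,
$$P^\ell f(x)\le2\pi(f)+2L^{4m}W_2(P^\ell(x,\cdot),\pi)^2\le4I_m+2L^{4m+2}\vartheta^{\ell-m-1}f(x).$$
Choose $\ell\ge2m+2$ so that the last coefficient is at most $1/2$.

**Minorization.** The densities $\varphi_k$ of $P^k$ with respect to $\pi$ are positive and symmetric. By Jensen's inequality and (17),
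$$\varphi_{2m+2}(x,x')=\int\varphi_{m+1}(x,z)\varphi_{m+1}(x',z)\,\pi(dz)\ge e^{-L^2f(x)/2}\,e^{-L^2f(x')/2}.$$
Also, $\pi(e^{-L^2f/2})\ge e^{-L^2I_m}$. This gives the stated $\epsilon$ at lag $2m+2$, and hence at lag $\ell$.

In (3), take $\lambda=1/2$, $b=4I_m+1$ and $d=8b$. Then $9/7\le\alpha\le4/3$, $\Lambda=1+10b$ and $\epsilon=e^{-L^2(17I_m+4)}$. With $r=\log\alpha/(2\log(\alpha\Lambda))$, the bound is at most
$$e^{-\epsilon rk}+\alpha^{-k/2}(1+f(x)+2b).$$
This proves (a).

**The converse.** We first show that
$$W_2(\zeta,P^m(x,\cdot))\le C\,\mathrm{KL}(\zeta\|P^m(x,\cdot))^{1/2}\quad\text{for all }x,\zeta,\tag{19}$$
using the tensorization argument of [7]. Suppose a distribution $\rho$ satisfies such an inequality with constant $C_0$. Given $\zeta\ll\rho G$, tilt $\rho(dx)G(x,dy)$ by the density of $\zeta$ with respect to $\rho G$, evaluated at $y$. Write the result as $\zeta_1(dx)G'(x,dy)$. Its second marginal is $\zeta$, and
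$$\mathrm{KL}(\zeta\|\rho G)=\mathrm{KL}(\zeta_1\|\rho)+\int\mathrm{KL}(G'(x,\cdot)\|G(x,\cdot))\,\zeta_1(dx).$$
By (15) and (16),
$$W_2(\zeta,\rho G)\le W_2(\zeta_1G',\zeta_1G)+W_2(\zeta_1G,\rho G)\le(\sqrt2+LC_0)\,\mathrm{KL}(\zeta\|\rho G)^{1/2}.$$
Induction over the $2m$ conditional updates proves (19).

Now let $P^m\ge s\otimes Q$ with $\kappa=\pi(s)>0$. The set $E=\{s\ge\kappa/2\}$ has measure at least $\kappa/2$. For $x\in E$, we have $Q\le(2/\kappa)P^m(x,\cdot)$ and $Q\le\pi/\kappa$. The triangle inequality through $Q$, with (15) and (19), gives $w\le C\sqrt{\log(2/\kappa)}$ on $E$.

Concentration of $w$ then gives $\pi(w)\le C\sqrt{\log(2/\kappa)}$. Since $\mathrm{Var}_\pi(w)\le L^{4m}$, we obtain $\pi(f)\le C\log(2/\kappa)$. By (17), $I_{m+1}\le C\log(2/\kappa)$, which is (b). ∎

## Appendix H: Proof of Theorem 3.3

Let $N=n-q$. Use orthonormal coordinates on the column space of $D$ and on its orthogonal complement. Let $\xi\in\mathbb R^q$ represent $D(\mu-\hat\mu)$, and let $Y_\perp\in\mathbb R^N$ be the residual vector, so that $|Y_\perp|^2=\Delta$. With $\rho=A/(V+A)$, one iteration is
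$$A'=F(A):=\frac{2b_0+|\rho Y_\perp+\sqrt{\rho V}Z|^2}{\chi},\qquad\xi'=(1-\rho)\xi+\sqrt{\rho V}Z'+\sqrt{A'}Z''.\tag{20}$$
Here $Z,Z',Z''$ are standard Gaussian vectors and $\chi\sim\chi^2_{N+2a_0}$, all independent.

Under $\pi$, we have $\xi\mid A\sim\mathcal N(0,(V+A)\mathrm{Id}_q)$. The density of $A$ is proportional to its prior density times
$$\exp\{-\tfrac N2(v-1-\log v)\},\qquad v=\frac{V+\hat A}{V+A}.$$
By (12), $v-1-\log v$ is at least $C^{-1}\min\{(A-\hat A)^2,1\}$ everywhere, and at most $C(A-\hat A)^2$ near $\hat A$. So the normalizing integral is at least $C^{-1}N^{-1/2}$. The prior has a bounded density and gives $\log A$ a finite second moment. Hence, for each fixed $\eta>0$,
$$\pi(|A-\hat A|>\eta)\le Ce^{-N/C},\qquad\mathbb E_\pi(\log A-\log\hat A)^2\le C/N.\tag{21}$$

(a) The variables $|Z|^2/N$, $\chi/N$ and $\langle Y_\perp,Z\rangle/N$ lie within any fixed distance of $1$, $1$ and $0$, except with probability $Ce^{-N/C}$. On this event, $F$ is close in $C^1([\delta/2,2M])$ to
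$$F_0(A)=\rho^2(V+\hat A)+\rho V.$$
We have $F_0(\hat A)=\hat A$ and $F_0'(\hat A)=1-\hat A^2/(V+\hat A)^2$. So there are constants $0<\eta<\delta/2$ and $\lambda<1$ such that, except with probability $Ce^{-N/C}$, the map $F$ sends $J=[\hat A-\eta,\hat A+\eta]$ into itself and is $\lambda$-Lipschitz there. Increase $\lambda$ if necessary so that $1-\rho\le\lambda$ on $J$.

Run a chain with $A_0\in J$ and a stationary chain $(\tilde\xi_i,\tilde A_i)$, using the same noise. Except with probability $C(t+1)e^{-N/C}$, up to time $t$ both variance components stay in $J$, and
$$|A_i-\tilde A_i|\le C\lambda^i,\qquad|\xi_{i+1}-\tilde\xi_{i+1}|\le\lambda|\xi_i-\tilde\xi_i|+C\lambda^i(|\tilde\xi_i|+|Z_i'|+|Z_i''|).$$
By Pinsker's inequality, the Gaussian laws of $\theta$ given two such states are within total variation distance $C\{|\xi-\tilde\xi|+(\sqrt n+|\tilde\xi|)|A-\tilde A|\}$. Taking expectations gives
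$$\|P^{t+1}((\xi_0,A_0),\cdot)-\pi\|\le C(t+1)\big\{\lambda^t(\sqrt n+|\xi_0|)+e^{-N/C}\big\}.$$
This bounds $t_x(c)$. Integrating against $\pi$ and using (21) bounds $t_*(c)$.

(b) All information quantities here refer to the posterior. By data processing,
$$I_1\le I(A;\theta)+I(\xi;\theta\mid A).$$
Given $\theta$, the variable $\log A$ is a translate of $-\log\chi$, whose density is at most $C\sqrt N$. Its conditional differential entropy is therefore at least $-\frac12\log N-C$. By (21) and the Gaussian maximum entropy bound, its unconditional entropy is at most $-\frac12\log N+C$. So $I(A;\theta)\le C$.

The Gaussian conditional laws of $\xi$ give $I(\xi;\theta\mid A)=\frac q2\mathbb E_\pi\log(1+V/A)$. By (21), this is at most $Cq$. Now apply (8) and part (a).

(c) Run the stationary chain and condition on $A_0,\dots,A_m$. By (20), the $q$ coordinate pairs of $(\xi_0,\xi_m)$ are i.i.d. centered Gaussian. Their variances are $V+A_0$ and $V+A_m$, and their covariance is
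$$(V+A_0)\prod_{i<m}\frac V{V+A_i}.$$
Except with probability $Ce^{-N/C}$, every $A_i$ is at most $2M$. The covariance is then at least $v_0=V^m/(V+2M)^{m-1}$.

Let $E=\{\langle\xi_0,\xi_m\rangle\ge v_0q/2\}$. Bernstein's inequality and $N\ge q$ give $\mathbb P(E^c)\le Ce^{-q/C}$. For two independent states the conditional covariance is zero, so the same argument gives $(\pi\otimes\pi)(E)\le Ce^{-q/C}$. The claims follow from (4), (5) and Proposition 2.5. ∎

## Appendix I: Proof of Theorem 3.4

Let $r^2=p/(e^2L)$ and $h=(2+L)\sigma\sqrt p$. The target density is at most $(L/2\pi)^{p/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$. Hence two independent states are within distance $r$ with probability at most $e^{-p/2}$.

The function $|\nabla U|$ is $L$-Lipschitz. Integration by parts gives $\pi(|\nabla U|^2)=\pi(\operatorname{tr}\nabla^2U)\le Lp$. By Gaussian concentration, the events $|\nabla U(X_0)|>2L\sqrt p$ and $|Z|>2\sqrt p$ each have probability at most $e^{-p/2}$. So all $m$ steps have length at most $h$, except with probability $2me^{-p/2}$.

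We now use the forward–backward martingale decomposition of Lyons and Zheng [13]. Let $d(x,y)=(y-x)1\{|y-x|\le h\}$ and $g(x)=\int d(x,y)P(x,dy)$. Define
$$M=\sum_{t=1}^m\big[d(X_{t-1},X_t)-g(X_{t-1})\big],\qquad M^*=\sum_{t=1}^m\big[d(X_t,X_{t-1})-g(X_t)\big].$$
The first is a sum of martingale differences of norm at most $2h$. By reversibility, so is the second, in reversed time. Since $d$ is antisymmetric,
$$2\sum_{t=1}^md(X_{t-1},X_t)=M-M^*+g(X_0)-g(X_m).$$

We may assume $r\ge2h$, since otherwise the claimed bound exceeds $1$. If $|\sum_td(X_{t-1},X_t)|\ge r$, then one of $|M|$ and $|M^*|$ is at least $r/2$.

By [18, Theorem 3.5], a sum of $m$ Hilbert-space martingale differences of norm at most $2h$ has norm at least $u$ with probability at most $2e^{-u^2/(8mh^2)}$. Therefore
$$\mathbb P(|X_m-X_0|\ge r)\le2me^{-p/2}+4e^{-r^2/(32mh^2)}.$$
Apply (4) with $E=\{|x-y|<r\}$, and then (5). ∎
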